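\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\BB}{\mathbb{B}}
\newcommand{\R}{\mathit{Root}}
\newcommand{\ACo}{\textbf{AC-o}}
\newcommand{\ACu}{\textbf{AC-u}}
\newcommand{\ACm}{\textbf{AC-m}}
\newcommand{\Co}{C^{\mathrm{o}}}
\newcommand{\Cu}{C^{\mathrm{u}}}
\newcommand{\Cm}{C^{\mathrm{m}}}
\newcommand{\eL}{\mathsf{L}}
\newcommand{\eR}{\mathsf{R}}
\newcommand{\eP}{\mathsf{P}}
\newcommand{\eE}{\mathsf{E}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{Learning fault trees from actual causes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Given a fault tree and the state of its components, the Halpern--Pearl definitions determine which basic events are actual causes of the outcome. We ask the inverse question: \emph{can an unknown fault tree be learned from incident reports that list these causes?} From outcomes alone, learning even tree-shaped fault trees is cryptographically hard. We show that actual causes remove this barrier. A polynomial-time learner mispredicts at most $2n^3$ outcomes of any tree-shaped fault tree with $n$ basic events, on any sequence of incidents. A polynomial bound also holds for fault trees with boundedly many shared events per module. For tree-shaped fault trees, one randomly chosen cause per incident suffices for learning in time $n^{O(\log n)}$. Under a standard assumption, learning is hard again if only failures are explained, or if the fault tree is in disjunctive normal form.
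\end{abstract}

\section{Introduction}

A cellar floods if a pipe leaks ($\eL$), or if it rains heavily ($\eR$) while the drainage is out. The drainage is out if the pump breaks ($\eP$) or the electricity is cut ($\eE$). Suppose that a new caretaker knows none of this, but inherits the logbook in Table~\ref{tab:log}. Each entry records which events occurred, whether the cellar flooded, and which events an inspector held responsible. The logbook never mentions the drainage as a subsystem, and it does not say how the causes combine. Can the caretaker learn to predict floods?

\begin{table}[ht]
\centering
\caption{Incident reports for the fault tree $\eL\vee(\eR\wedge(\eP\vee\eE))$. The causes of a dry cellar are events that did not occur.}\label{tab:log}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Events that occurred & Outcome & Actual causes\\
\hline
$\eR,\eP$ & flood & $\eR,\eP$\\
$\eR,\eE$ & flood & $\eR,\eE$\\
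$\eR$ & dry & $\eL,\eP,\eE$\\
$\eL,\eP$ & flood & $\eL$\\
$\eL,\eR,\eP$ & flood & $\eL,\eR,\eP$\\
\hline
\end{tabular}
\end{table}

The cellar is described by a fault tree (FT), which combines basic events (BEs) into a system failure through AND- and OR-gates \cite{RS15}. Building FTs by hand is laborious, and there is a line of work on inferring them from data \cite{JHTS23,NBS18}.

\para{Actual causality in FTs.}
Caltais, Lopuha\"a-Zwakenberg and Stoelinga \cite{CLS26} classify the actual causes in an FT under the original, updated and modified Halpern--Pearl definitions \cite{Hal16}, written \ACo, \ACu{} and \ACm. They single out two classes, tree-shaped FTs and FTs in disjunctive normal form (DNF), in which the BEs that cause a failure are exactly the members of the minimal cut sets that occurred. Their analysis starts from a known FT and derives its causes. We start from the causes and look for a model.

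\para{The barrier to learning FTs.}
A tree-shaped FT is a monotone read-once formula. Such formulas can be learned if the learner may choose which components fail \cite{AHK93}, or if components fail independently \cite{Sch94}. Neither condition is typical of a safety-critical system. From passively observed outcomes with arbitrary dependencies, learning them is at least as hard as factoring Blum integers \cite{KLPV87,KV94}. It is not evident that causes help. When several minimal cut sets occur together, as in the last row of Table~\ref{tab:log}, the list of causes merges them and may just repeat the list of failed components.

\para{Contributions.}
Our main result is that \emph{\textbf{actual causes make tree-shaped FTs learnable}}. Here learning means predicting the outcome, with no assumption on how component failures are distributed.

First, we give an online learner that makes at most $2n^3$ mistakes and needs an investigation only after a mistake. The bound comes from a parameter that we call \emph{width}: the number of reported causes needed to vouch for a hidden gate. Tree-shaped FTs have width~1, and FTs with at most $k\ge1$ shared events per module have width at most $k$. For \ACu{} and \ACm{}, the learner handles every fixed width.

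Second, we consider shorter reports. One cause per incident, chosen at random, gives a quasi-polynomial learner for tree-shaped FTs. One minimal cut set per failure gives a learner with $n$ mistakes.

Third, we show where learnability ends. In particular, \emph{\textbf{non-failures have to be explained too}}: with the causes of failures alone, the problem is at least as hard as learning DNF formulas. The same hardness holds for FTs in DNF even when all outcomes are explained. So the two classes that behave alike in \cite{CLS26} behave differently here.

\begin{center}
\fbox{\begin{minipage}{.94\linewidth}
In brief, we prove:
\begin{enumerate}
\item A mistake bound of $2hn^{2r}$ for FTs of height $h$ and width $r$, and of $2n^3$ for tree-shaped FTs (Thm.~\ref{thm:main}, Cor.~\ref{cor:tree}).
\item Learnability of tree-shaped FTs in time $n^{O(\log n)}$ from one random cause per incident (Thm.~\ref{thm:one}).
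\item A mistake bound of $n$ for tree-shaped FTs from one minimal cut set per failure (Thm.~\ref{thm:mcs}).
\item Hardness for one-sided reports, for DNF, for BEs that occur twice, and for unbounded width (Thm.~\ref{thm:hard}), and NP-completeness of reproducing reports exactly (Thm.~\ref{thm:np}).
\end{enumerate}
\end{minipage}}
\end{center}

\noindent All proofs are in Appendix~\ref{app}.

\section{Fault trees}

We use the model of \cite{CLS26}, and write $\BB=\{0,1\}$.

\begin{definition}
A \emph{fault tree} $T$ is a directed acyclic graph with a set $V$ of \emph{events} and a single sink $\R$. Its sources are the \emph{basic events}. Every other event is a \emph{gate}, labelled AND or OR, whose predecessors are its \emph{inputs}.
\end{definition}

The set of BEs is $B$, and $n=|B|\ge2$. An event is \emph{below} $g$ if it has a path to $g$, possibly of length zero. The \emph{height} of $g$ is the length of a longest path to $g$, and the height of $T$ is that of $\R$. An event is \emph{shared} if it is an input of at least two gates, and $T$ is \emph{tree-shaped} if no event is shared.

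\para{Contexts.}
A \emph{context} $\vec u\in\BB^B$ marks each BE as failed (1) or working (0). Evaluating the gates gives every event a value. The value $\Phi_T(\vec u)$ of $\R$ is the \emph{outcome}, either a \emph{failure} (1) or a \emph{non-failure} (0). Exchanging AND with OR and 0 with 1 gives the \emph{dual} FT, so statements about failures have counterparts for non-failures. We call AND-gates \emph{$1$-conjunctive} and OR-gates \emph{$0$-conjunctive}. A $b$-conjunctive gate has value $b$ iff all its inputs do. Any other gate has value $b$ iff some input does.

\para{Cut sets and path sets.}
A set $C\subseteq B$ \emph{$b$-forces} an event $g$ if $g$ has value $b$ in the context that equals $b$ on $C$ and $1-b$ elsewhere. By monotonicity, $g$ then has value $b$ in every context that equals $b$ on $C$. A \emph{cut set} is a set that $1$-forces $\R$, and a \emph{path set} is one that $0$-forces $\R$. The minimal ones are abbreviated MCS and MPS. An FT is \emph{in DNF} if $\R$ is an OR of AND-gates whose input sets are its MCSs.

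\para{Modules.}
An event $g$ is a \emph{module} if every path from an event below $g$ to $\R$ passes through $g$; see \cite{DR96}. All BEs and $\R$ are modules. The modules strictly above an event $z\neq\R$ lie on every path from $z$ to $\R$. We say that the first of them \emph{owns} $z$.

\section{Preliminaries on actual causality}\label{sec:ac}

Fix a context $\vec u$ with outcome $b$. We write $\Phi_T(\vec u)[W\leftarrow\vec w]$ for the value of $\R$ when the events in $W\subseteq V$ are held at the values $\vec w$, whatever their inputs are. In FTs, causes under \ACo{} and \ACu{} are single events \cite[Thms.~5 and 6]{CLS26}. For a BE the definitions read as follows.

\begin{definition}\label{def:ac}
A BE $v$ is an \ACo{} \emph{cause} of the outcome if there are a set $W\subseteq V\setminus\{v\}$ and values $\vec w$ such that
\begin{enumerate}
\item[(a)] $\Phi_T(\vec u)[v\leftarrow 1-u_v,\,W\leftarrow\vec w]\neq b$;
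\item[(b)] $\Phi_T(\vec u)[W\leftarrow\vec w,\,Z\leftarrow\vec z^*]=b$ for all $Z\subseteq V\setminus W$, where $\vec z^*$ lists the values of $Z$ under $\vec u$.
\end{enumerate}
It is an \ACu{} \emph{cause} if $W$ and $\vec w$ can be chosen so that (b) also holds when only a subset of $W$ is held at its values in $\vec w$, for every such subset.
\end{definition}

Let $\Co(\vec u)$ and $\Cu(\vec u)$ be the corresponding sets of BEs. The \ACm{} causes that consist of BEs are the minimal sets of BEs of value $b$ whose flipping changes the outcome \cite[Thm.~7]{CLS26}. Let $\Cm(\vec u)$ be their union.

Call an event \emph{active} if it has a path to $\R$ on which all events, itself included, have value $b$. The next lemma collects facts that are essentially in \cite[Thms.~5, 7 and 9]{CLS26}.

\begin{lemma}\label{lem:causes}
The set $\Cm(\vec u)$ is the union of the MCSs consisting of failed BEs if $b=1$, and of the MPSs consisting of working BEs if $b=0$. Moreover,
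\[
\Cm(\vec u)\subseteq\Cu(\vec u)\subseteq\Co(\vec u)\subseteq\{v\in B\mid v\text{ is active}\}.
\]
If $T$ is tree-shaped, these four sets are equal.
\end{lemma}

For tree-shaped FTs we therefore simply speak of \emph{the causes}.

\section{Incident reports}

A report mentions BEs only, since the gates are unknown to the learner. Our main algorithm uses just one property of the reported set.

\begin{definition}
A nonempty set $C\subseteq B$ is \emph{$b$-sound} if every $v\in C$ has a path to $\R$ all of whose events are $b$-forced by $C$. A \emph{sound report} is a triple $(\vec u,b,C)$ such that $C$ is $b$-sound and $\vec u$ equals $b$ on $C$.
\end{definition}

In a sound report $C$ $b$-forces $\R$, so $b$ is the outcome of $\vec u$.

\begin{lemma}\label{lem:sound}
For every FT and every context $\vec u$ with outcome $b$, the sets $\Cu(\vec u)$ and $\Cm(\vec u)$ are $b$-sound. Every nonempty union of MCSs is $1$-sound, and every nonempty union of MPSs is $0$-sound.
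\end{lemma}

Thus a report stays sound if the inspector overlooks some of the MCSs that occurred. For \ACo{}, Lemma~\ref{lem:causes} gives soundness in tree-shaped FTs; we do not claim it in general.

\para{Learning models.}
The learner knows $B$ but not $T$. In the \emph{online} model \cite{Lit88} it sees arbitrary contexts one at a time, predicts each outcome, and receives a report after each mistake.

In the \emph{PAC} model \cite{Val84} it receives reports on independent contexts from an unknown distribution $\mathcal D$. With probability at least $1-\delta$ it must output a circuit whose \emph{error}, the $\mathcal D$-probability of a wrong prediction, is at most $\varepsilon$. A class of FTs is \emph{learnable} if this can be done for every $\mathcal D$ in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$.

\para{Width.}
Although a report does not mention gates, a few of its causes may guarantee the value of a gate.

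\begin{definition}
A nonempty set $A\subseteq B$ is a \emph{$b$-anchor} of an event $g$ if every $b$-sound superset of $A$ $b$-forces $g$. The \emph{width} of $T$ is the least $r$ such that, for both values of $b$, every $b$-sound set that $b$-forces an event $g$ contains a $b$-anchor of $g$ of size at most $r$.
\end{definition}

\begin{example}
In the cellar FT, $\{\eP\}$ is a $0$-anchor of the drainage gate $\eP\vee\eE$. A working pump does not by itself imply working drainage. However, a sound report can credit the pump for a dry cellar only if the drainage worked.
\end{example}

\begin{proposition}\label{prop:width}
Let $T$ be an FT.
\begin{enumerate}
\item If $T$ is tree-shaped, it has width $1$.
\item If every gate has an unshared BE among its inputs, $T$ has width $1$.
\item If every module owns at most $k\ge1$ shared events, $T$ has width at most $k$.
\end{enumerate}
\end{proposition}

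Items 2 and 3 put no limit on the total number of shared events, and the learner need not know which events are shared.

\section{Learning from actual causes}

\subsection{Reports with all causes}

Algorithm~\ref{alg:main} keeps a layered network $H$ with one gate per level for each possible anchor. It starts with all edges between consecutive levels and only ever deletes edges. An AND-gate without inputs has value 1, and an OR-gate without inputs has value 0. After removing constants and unused gates, $H$ is an FT or a constant.

\begin{algorithm}[t]
\KwData{The set $B$, a height bound $h$, a width bound $r$}
let level $0$ of $H$ consist of the BEs\;
\For{$t=1,\dots,2h$ and each $A\subseteq B$ with $1\le|A|\le r$}{
create a gate $(t,A)$ on level $t$: an AND if $t$ is odd, an OR if $t$ is even\;
give it all nodes of level $t-1$ as inputs\;}
let the output of $H$ be the AND of all gates of level $2h$\;
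\For{each incoming context $\vec u$}{
evaluate $H$ on $\vec u$ and predict its output\;
\If{the prediction is wrong}{
obtain a report $(\vec u,b,C)$\;
call $(t,A)$ \emph{violated} if $t\equiv b \pmod 2$, $A\subseteq C$, and its value is not $b$\;
choose a violated gate on the lowest possible level\;
delete its edges from all inputs whose value is not $b$\;}}
\caption{Learning from sound reports}\label{alg:main}
\end{algorithm}

\begin{theorem}[Learning from sound reports]\label{thm:main}
Let $T$ have height at most $h$ and width at most $r$. On any sequence of contexts and sound reports, Algorithm~\ref{alg:main} makes at most $2hn^{2r}$ mistakes. Each round takes $\mathcal O(hn^{2r})$ operations.
\end{theorem}

The gate $(t,A)$ stands in for any hidden gate on level $t$ that is anchored by $A$. It need not ever compute the same function as that gate. The proof shows only that an edge which mirrors an edge of $T$ is never deleted. Failures prune the AND-levels and non-failures prune the OR-levels. Choosing the lowest violated level ensures that a correct edge is not blamed for an error made further down.

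\begin{example}
Run the algorithm with $r=1$ and $h=3$ on Table~\ref{tab:log}. At first $H$ computes the AND of all four BEs, so it mispredicts the first row. The gate $(1,\{\eR\})$ is violated, and choosing it prunes it to $\eR\wedge\eP$. The second row is also mispredicted, and choosing the same gate prunes it to $\eR$. Now $H$ predicts a flood whenever it rains, which the third row refutes. The lowest violated gates are on level 2, and one of them is $(2,\{\eP\})$. It loses the input $(1,\{\eR\})$. In effect, the learner has found that rain is not an input of the drainage gate.
\end{example}

\begin{corollary}\label{cor:tree}
Tree-shaped FTs can be learned online from their actual causes with at most $2n^3$ mistakes, and they are learnable in the PAC model. For fixed $r$, FTs of polynomial height and width at most $r$ are learnable from their \ACu{} causes, and also from their \ACm{} causes.
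\end{corollary}

\subsection{Reports with one cause}

An investigation often ends by naming a single root cause. Suppose that $T$ is tree-shaped and that each report names one cause, drawn from a distribution that depends only on the context. Assume that every cause has probability at least $\rho$ of being named. A uniform choice gives $\rho=1/n$.

With one cause we cannot tell which level is the lowest violated one. We therefore build the hypothesis in stages and let each stage tolerate the errors of the previous one. Errors grow by a polynomial factor per stage, so the number of stages must be small. It is governed by a variant of the rank of \cite{EH89}.

\begin{definition}
A BE has \emph{rank} $0$. The rank of a gate is the least $j\ge1$ such that all its inputs have rank at most $j$ and at most one input has rank $j$. The rank of $T$ is that of $\R$.
\end{definition}

The rank is at most the height. A gate of rank $j\ge2$ has an input of rank $j$ or two inputs of rank $j-1$. By induction, in a tree-shaped FT it has at least $2^{j-1}$ BEs below it. So the rank of $T$ is at most $1+\log_2n$.

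\begin{theorem}[Learning from one cause]\label{thm:one}
Let $T$ be tree-shaped of rank at most $\sigma$, and let every cause be named with probability at least $\rho$. For every distribution $\mathcal D$, Algorithm~\ref{alg:one} runs in time
\[
(n/\rho)^{\mathcal O(\sigma)}\,\varepsilon^{-2}\log(2/\delta)
\]
and, with probability at least $1-\delta$, returns a monotone circuit of error at most $\varepsilon$. For uniformly chosen causes, the dependence on $n$ is $n^{\mathcal O(\log n)}$ in general and polynomial for bounded height.
\end{theorem}

The algorithm tries, for each pair of BEs $(v,w)$, to separate the failures caused by $v$ from the non-failures caused by $w$. It does so with a \emph{decision list} \cite{Riv87}: a sequence of rules, of which the first that applies gives the answer. Its parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
s=2n+2,\qquad K=\frac{n^2(2s+1)}{\rho},\qquad \beta_j=\varepsilon K^{j-\sigma},\\
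m=\left\lceil\frac{1}{2\beta_0^2}\ln\frac{2\sigma n^2(s+1)^s}{\delta}\right\rceil .
\end{gathered}
\end{equation}

\begin{algorithm}[t]
\KwData{The set $B$ and $\sigma,\rho,\varepsilon,\delta$, with parameters as in \eqref{eq:par}}
$G_0\leftarrow\{(v,v)\mid v\in B\}$, and $L^0_{v,v}(\vec u)\leftarrow u_v$\;
\For{$j=1,\dots,\sigma$}{
for $x\in B$, put $P_x=\bigwedge_{w:(x,w)\in G_{j-1}}L^{j-1}_{x,w}$ and $N_x=\bigvee_{v:(v,x)\in G_{j-1}}L^{j-1}_{v,x}$\;
the $s$ \emph{rules} are ``if $P_x=1$ answer 1'' and ``if $N_x=0$ answer 0'' for $x\in B$, and the \emph{final} rules ``answer 1'' and ``answer 0''\;
draw $m$ fresh reports, and set $G_j\leftarrow\varnothing$\;
\For{$(v,w)\in B^2$}{
$S\leftarrow$ the failures naming $v$ and the non-failures naming $w$\;
$L\leftarrow$ the empty list\;
\While{$L$ has no final rule, and some rule not in $L$ answers at most $2\beta_{j-1}m$ reports of $S$ wrongly}{
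append such a rule to $L$, and remove from $S$ the reports it applies to\;}
\lIf{$L$ has a final rule}{add $(v,w)$ to $G_j$ and set $L^j_{v,w}\leftarrow L$}}}
\Return $\bigvee_{v\in B}\bigwedge_{w:(v,w)\in G_\sigma}L^\sigma_{v,w}$\;
\caption{Learning from one cause per report}\label{alg:one}
\end{algorithm}

\section{From actual causes to minimal cut sets}

By Lemma~\ref{lem:causes}, the causes of a failure in a tree-shaped FT form the union of the MCSs that occurred. For a learner, one of these MCSs is worth more than their union.

\begin{theorem}\label{thm:mcs}
Suppose that each failure is reported with one arbitrary MCS of failed BEs, and that non-failures are not explained. Then tree-shaped FTs can be learned online, in polynomial time per round, with at most $n$ mistakes and no false alarms.
\end{theorem}

The learner stores the indicator vectors of the reported MCSs. It predicts a failure iff their affine hull contains a vector that vanishes on all working BEs. This works because, in a tree-shaped FT, every MCS meets every MPS in exactly one BE \cite{Gur77,KLNSW93}. Unions of MCSs lose this property, and item~1 of the next theorem shows that the loss matters.

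\section{Computational complexity}

We compare with two problems of PAC learning from labelled examples, both with arbitrary circuits as hypotheses.
\begin{itemize}
\item Boolean formulas of polynomial size are not learnable, unless Blum integers can be factored in randomized polynomial time \cite{KV94}.
\item For any $r(d)\to\infty$, DNF formulas with $d$ variables and $r(d)$ terms are not learnable, assuming local pseudorandom generators with polynomial stretch \cite[Assumption~2.1, Thm.~3.1]{DV21}.
\end{itemize}

\begin{theorem}[Limits of learning from causes]\label{thm:hard}
The following holds for each of \ACo, \ACu{} and \ACm. Unless stated otherwise, every report lists all BEs that are causes of the outcome. Learning DNF formulas reduces in polynomial time to each of these tasks:
\begin{enumerate}
\item learning tree-shaped FTs of height $2$, if only failures are explained;
\item learning FTs in DNF;
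\item learning FTs without shared gates in which each BE feeds at most two gates;
\item learning to predict whether a given BE of a tree-shaped FT is a cause.
\end{enumerate}
Learning Boolean formulas reduces to each of these tasks:
\begin{enumerate}\setcounter{enumi}{4}
\item learning FTs without shared gates in which each BE feeds at most three gates;
\item learning tree-shaped FTs, if an adversary names one cause per report.
\end{enumerate}
Learning DNF formulas with $d$ variables and $r$ terms reduces to:
\begin{enumerate}\setcounter{enumi}{6}
\item learning FTs with $6d+2$ BEs, height $3$ and width at most $r$.
\end{enumerate}
\end{theorem}

Item 7 complements Theorem~\ref{thm:main}. Under the assumption of \cite{DV21}, FTs of height 3 are learnable for every constant bound on the width, and for no bound that tends to infinity. Both statements measure time in terms of $n$ and put no limit on the number of gates. Item 6 shows that Theorem~\ref{thm:one} needs some randomness in the named cause. By item 4, causes let us predict outcomes even when the causes themselves remain hard to predict.

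Our learners return DAG-shaped hypotheses. Asking for a tree that reproduces the whole logbook is a harder problem.

\begin{theorem}\label{thm:np}
Given a set $B$ and a list of triples $(\vec u,b,C)$, it is NP-complete to decide whether some tree-shaped FT on $B$ has, for each triple, outcome $b$ and set of causes $C$ in the context $\vec u$.
\end{theorem}

\section{Related Work}

The closest work is \cite{CLS26}. It supplies the causal reading of FTs and the relation between causes, paths and MCSs that we use, and it does not consider learning. Methods for inferring FTs from data use statistical tests \cite{NBS18} or evolutionary search \cite{JHTS23}. They are evaluated experimentally, and we know of no distribution-free polynomial guarantee for them.

Read-once formulas are learnable with queries \cite{AHK93} and under product distributions \cite{Sch94}. Their hardness under arbitrary distributions combines the cryptographic bound of \cite{KV94} with the variable-copying reduction of \cite{KLPV87}. We reuse that reduction, within the framework of \cite{PW90}. For a recent account of learning formulas over restricted sets of connectives, see \cite{tC26}.

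Several models give the learner more than labels. Rivest and Sloan \cite{RS94} let a teacher present the subconcepts of a circuit one at a time. Restriction access \cite{DRWY12} shows the learner the device simplified under a partial assignment. Discriminative feature feedback \cite{DDRS18} names a feature that separates two examples, and applies to decision trees and certain DNF formulas. A report in our sense shows no gate or wire, and is a flat set of variables of unbounded size. To our knowledge, it was not known that such sets make read-once formulas of unbounded depth learnable.

Our proofs borrow several ideas. The update of a single gate in Algorithm~\ref{alg:main} is Valiant's elimination rule \cite{Val84}, and alternating layers of such learners appear in \cite{HSW90} for nested differences. What we add is the indexing of hidden gates by anchors, and the argument that pruning at the lowest violation is safe. Separating a set of failures from a set of non-failures at each gate is the viewpoint of Karchmer and Wigderson \cite{KW90}. The inner loop of Algorithm~\ref{alg:one} is Rivest's greedy algorithm \cite{Riv87} with an error tolerance. The hypothesis in Theorem~\ref{thm:mcs} is a form of monotone span program \cite{KW93}. Theorem~\ref{thm:np} adapts the set-splitting reduction of Pitt and Valiant \cite{PV88}.

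\section{Conclusions}

Actual causes turn the learning of tree-shaped FTs from a cryptographically hard problem into a polynomial one. At most $2n^3$ investigations are ever needed, whatever the dependencies between component failures. This relies on explaining non-failures as well as failures, which gives a formal reason to investigate near misses. For DAG-shaped FTs, the cost is governed by the width.

Three questions remain open. We do not know whether one random cause per report suffices in polynomial time. We do not know whether a tree-shaped hypothesis can be found efficiently if it only has to predict outcomes; Theorem~\ref{thm:np} does not exclude this. Finally, our results do not cover voting gates with unboundedly many inputs.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemmas \ref{lem:causes} and \ref{lem:sound}}\label{app:causes}

By duality we may assume $b=1$. Let $D$ be the set of failed BEs.

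\para{The set $\Cm$.}
Call $v\in D$ \emph{decisive} if some cut set $D'\subseteq D$ stops being a cut set when $v$ is removed. This holds iff $v$ lies in an MCS contained in $D$.

If $v$ lies in a minimal set $Y\subseteq D$ whose repair changes the outcome, then $D'=(D\setminus Y)\cup\{v\}$ shows that $v$ is decisive. Conversely, let $D'$ show that $v$ is decisive. Repairing $(D\setminus D')\cup\{v\}$ changes the outcome, and every subset whose repair does so contains $v$. Hence $\Cm(\vec u)$ is the set of decisive BEs. This proves the first claim of Lemma~\ref{lem:causes}.

\para{Causes are active.}
Clearly $\Cu(\vec u)\subseteq\Co(\vec u)$. Let $W,\vec w$ witness $v\in\Co(\vec u)$. Let $Z$ consist of the events outside $W\cup\{v\}$ that have value 0 under $\vec u$. Hold $W$ at $\vec w$ and $Z$ at $0$, and evaluate $T$ with and without flipping $v$. Without the flip, $\R$ has value 1 by (b). With the flip, it has value 0 by (a) and monotonicity. In particular $u_v=1$.

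Any event other than $v$ on which the two evaluations differ is a gate outside $W\cup Z$, and they differ on one of its inputs. Descending from $\R$, we obtain a path from $v$ to $\R$ that avoids $W\cup Z$. All its events have value 1 under $\vec u$, so $v$ is active.

\para{The set $\Cu$.}
A \emph{support} is a set $S\subseteq V$ with $\R\in S$ and $S\cap B\subseteq D$ that contains all inputs of each of its AND-gates and some input of each of its OR-gates. We use three facts.
\begin{enumerate}
\item[(S1)] Every event of a support $S$ is $1$-forced by $S\cap B$. This follows by induction on the height.
\item[(S2)] $\Phi_T(\vec u)[W\leftarrow\vec0]=1$ iff some support avoids $W$. For ``if'', use the same induction. For ``only if'', take the events of value 1 under the intervention.
\item[(S3)] In an inclusion-minimal support $S$, every event has a path to $\R$ inside $S$. Indeed, an event other than $\R$ with no successor in $S$ could be removed.
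\end{enumerate}

We claim that a BE $v$ is in $\Cu(\vec u)$ iff it lies in a minimal support. If $v$ lies in a minimal support $S$, take $W=V\setminus S$ and $\vec w=\vec0$. Condition (a) follows from (S2) and minimality. Under each intervention in the \ACu{} version of (b), the events of $S$ are either free or held at 1, so they all have value 1.

Conversely, let $W,\vec w$ witness $v\in\Cu(\vec u)$, and let $W_0$ be the part of $W$ held at 0. By (b) and (S2), some support avoids $W_0$, and hence some minimal support does. By (a), monotonicity and (S2), no support avoids $W_0\cup\{v\}$. So this minimal support contains $v$, which proves the claim.

By (S1) and (S3), the BEs of a minimal support form a $1$-sound set. A nonempty union of $1$-sound sets is $1$-sound, so $\Cu(\vec u)$ is $1$-sound.

Now let $M$ be an MCS, and take a minimal support for the context in which exactly $M$ fails. By (S1) its set of BEs is all of $M$, so $M$ is $1$-sound. This completes the proof of Lemma~\ref{lem:sound}. If $M\subseteq D$, the same set is a minimal support for $\vec u$. Hence $\Cm(\vec u)\subseteq\Cu(\vec u)$.

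\para{Tree-shaped FTs.}
Let $v$ be an active BE. Build a support $S$ from $\R$ downwards, taking all inputs of an AND-gate and exactly one input of value 1 of an OR-gate. On the path from $v$ to $\R$, choose the input on that path. If only the BEs in $S$ fail, every event outside $S$ has value 0, because no failed BE is below it. Repairing $v$ then gives value 0 to every event on its path. So $v$ is decisive, and $v\in\Cm(\vec u)$. \qed

\subsection{Proof of Proposition \ref{prop:width}}\label{app:width}

Fix $b$ and drop it from the words ``sound'', ``forces'', ``anchor'' and ``conjunctive''. Two observations follow directly from the definitions.
\begin{enumerate}
\item[(A1)] If every path from a BE $v$ to $\R$ passes through $g$, then $\{v\}$ is an anchor of $g$.
\item[(A2)] A union of anchors of all inputs of a conjunctive gate is an anchor of that gate. An anchor of one input of a non-conjunctive gate is an anchor of that gate.
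\end{enumerate}
A BE $v$ forced by $C$ lies in $C$ and has the anchor $\{v\}$. A forced non-conjunctive gate has a forced input. So by (A2), a bound on the width only has to be checked at conjunctive gates.

Let a sound set $C$ force $g$. Then some $v\in C$ is below $g$. In a tree-shaped FT, (A1) applies to this $v$, which proves item 1. For item 2, let $g$ be conjunctive. Its unshared BE input lies in $C$, and (A1) applies to that input.

For item 3, call a forced event \emph{marked} if it lies on all paths from some $v\in C$ to $\R$. By (A1), a marked event has a one-element anchor in $C$. Every forced module is marked, and this includes $\R$ and the BEs in $C$.

Suppose that $g$ is not marked. Explore downwards from $g$, passing from each unmarked event to all its forced inputs and stopping at marked events. Let $Z$ be the set of marked events reached. By (A2) and induction, the union of their one-element anchors is an anchor of $g$. It remains to show $|Z|\le k$.

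Each $z\in Z$ is an input of an unmarked forced gate $p$. If $z$ were unshared, every path through $z$ to $\R$ would continue through $p$, and $p$ would be marked. So $z$ is shared. Moreover, $z$ has a path to $g$ on which all later events are forced and unmarked, and hence are not modules. So $z$ has the same owner as $g$. Therefore $|Z|\le k$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\para{Layering $T$.}
Put the BEs on level 0. Put a gate of height $i$ on level $2i-1$ if it is an AND, and on level $2i$ if it is an OR. Levels increase strictly along edges. Subdivide the edges by one-input gates so that each edge joins consecutive levels, and extend $\R$ by one-input gates up to level $2h$. Label the new gates AND on odd levels and OR on even levels. Call the result $T'$. In both $T'$ and $H$, a gate on level $t$ is $b$-conjunctive iff $t\equiv b\pmod2$.

Each new gate is a copy of an event of $T$, and we give it the anchors of that event. Soundness always refers to $T$. So if a $b$-sound set $b$-forces an event of $T'$, it contains a $b$-anchor of that event of size at most $r$.

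Say that the gate $(t,A)$ of $H$ \emph{represents} a gate $g$ on level $t$ of $T'$ if $A$ is a $(t\bmod2)$-anchor of $g$. A BE represents itself. A node may represent several events or none. Every gate on level $2h$ of $H$ represents the root of $T'$, because every $0$-sound set $0$-forces $\R$.

Call an edge $y\to z$ of the initial network \emph{protected} if $T'$ has an edge $g'\to g$ such that $y$ represents $g'$ and $z$ represents $g$.

\begin{lemma}\label{lem:key}
Suppose that $H$ contains all protected edges, and evaluate it on a sound report $(\vec u,b,C)$. Let $1\le t\le2h+1$ with $t\equiv b\pmod2$, and suppose that no gate below level $t$ is violated. If a node $y$ on level $t-1$ represents an event $g$ that is $b$-forced by $C$, then $y$ has value $b$.
\end{lemma}

\begin{proof}
If $t=1$, then $y=g$ is a BE in $C$ and has value $b$. Let $t\ge2$. Then $g$ is a gate, and $C$ $b$-forces one of its inputs $g'$, which lies on level $t-2$. We find a node $y'$ of value $b$ that represents $g'$.

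If $t=2$, then $g'\in C$ and we take $y'=g'$. If $t>2$, then $C$ contains a $b$-anchor $A'$ of $g'$ with $|A'|\le r$, and we take $y'=(t-2,A')$. This gate represents $g'$ because $t-2\equiv b\pmod 2$. It has value $b$ because $A'\subseteq C$ and it is not violated.

The edge $y'\to y$ is protected, so it is present. As $y$ is not $b$-conjunctive, it has value $b$. \qed
\end{proof}

We show by induction on the rounds that $H$ keeps all protected edges and loses an edge at each mistake. Consider a mistake with report $(\vec u,b,C)$.

\para{A violated gate exists.}
If $b=0$, then $H$ predicted 1, so all gates on level $2h$ have value 1. For any $v\in C$, the gate $(2h,\{v\})$ is violated. If $b=1$ and no gate were violated, Lemma~\ref{lem:key} with $t=2h+1$ would give value 1 to all gates on level $2h$. Then $H$ would have predicted correctly.

\para{An edge is deleted, and no protected edge is.}
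Let $(t,A)$ be the chosen gate. It is $b$-conjunctive and its value is not $b$. So one of its inputs does not have value $b$, and an edge is deleted.

Let $y\to(t,A)$ be protected because of the edge $g'\to g$ of $T'$. The set $A$ is a $b$-anchor of $g$, and $C\supseteq A$ is $b$-sound, so $C$ $b$-forces $g$. Since $g$ is $b$-conjunctive, $C$ also $b$-forces $g'$. No gate below level $t$ is violated, so $y$ has value $b$ by Lemma~\ref{lem:key}. Hence this edge is kept.

\para{Counting.}
Each level has at most $\sum_{i=1}^r\binom ni\le n^r$ nodes. So at most $2hn^{2r}$ edges can be deleted, which bounds the number of mistakes. A round consists of evaluating $H$ and scanning its gates, which takes $\mathcal O(hn^{2r})$ operations. \qed

\subsection{Proof of Corollary \ref{cor:tree}}

Contracting the one-input gates of a tree-shaped FT changes neither its outcomes nor its active BEs, and leaves a tree of height less than $n$. Lemmas~\ref{lem:causes} and~\ref{lem:sound} show that the reports are sound. By Proposition~\ref{prop:width}, Theorem~\ref{thm:main} applies with $h=n$ and $r=1$.

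For the PAC statements we use the standard conversion \cite{Ang88}. Let $M=2hn^{2r}$. Run Algorithm~\ref{alg:main} on random contexts until it makes $\lceil\varepsilon^{-1}\ln((M+1)/\delta)\rceil$ correct predictions in a row, and output $H$. At most $M+1$ hypotheses occur. One with error above $\varepsilon$ passes this test with probability at most $\delta/(M+1)$. A union bound finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:one}}

In stage $j$, consider lists of distinct rules that end in a final rule. There are at most $(s+1)^s$ of them. For such a list $L$, let $\mathrm{err}_{v,w}(L)$ be the probability that a random report is either a failure naming $v$ with $L(\vec u)=0$, or a non-failure naming $w$ with $L(\vec u)=1$.

The rules of a stage are fixed before its sample is drawn. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\delta$: in every stage, for all $v,w,L$, the fraction of the $m$ reports that are such errors is within $\beta_0$ of $\mathrm{err}_{v,w}(L)$. Assume this from now on.

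Call a context \emph{$j$-bad} if there is a pair $(v,w)\in G_j$ such that either
\begin{itemize}
\item the outcome is 1, $v$ is a cause, and $L^j_{v,w}=0$; or
\item the outcome is 0, $w$ is a cause, and $L^j_{v,w}=1$.
\end{itemize}
We prove two statements by induction on $j$.
\begin{enumerate}
\item[(I1)] The $j$-bad contexts have probability at most $\beta_j$.
\item[(I2)] If $v,w\in B$ are below a common event of rank at most $j$, then $(v,w)\in G_j$.
\end{enumerate}
Both hold for $j=0$, since no context is $0$-bad and only BEs have rank 0. Let $j\ge1$.

\para{Proof of (I1).}
A completed list has at most $s$ rules. Each rule errs on at most $2\beta_{j-1}m$ of the reports in $S$ for which it is the first rule that applies. Hence, for $(v,w)\in G_j$,
\[
\mathrm{err}_{v,w}(L^j_{v,w})\le2s\beta_{j-1}+\beta_0\le(2s+1)\beta_{j-1}.
\]
If a context is bad because of $(v,w)$, the cause in question is named with probability at least $\rho$. Such contexts therefore have probability at most $(2s+1)\beta_{j-1}/\rho$. Summing over all pairs gives $K\beta_{j-1}=\beta_j$.

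\para{Proof of (I2).}
Consider a context that is not $(j-1)$-bad, and an active event $e$ of rank less than $j$. The functions $P_x,N_x$ of stage $j$ satisfy:
\begin{itemize}
\item[($*$)] If the outcome is 1, then $P_x=1$ for some BE $x$ below $e$, and $N_x=1$ for all BEs $x$ below $e$. If the outcome is 0, then $N_x=0$ for some BE $x$ below $e$, and $P_x=0$ for all BEs $x$ below $e$.
\end{itemize}
To see this, note that an active gate has an active input. So some BE $c$ below $e$ is active, and is a cause by Lemma~\ref{lem:causes}. Let the outcome be 1. Then $L^{j-1}_{c,x}=1$ whenever $(c,x)\in G_{j-1}$, so $P_c=1$. By (I2) for $j-1$, we have $(c,x)\in G_{j-1}$ for all BEs $x$ below $e$, so $N_x=1$ for these $x$. The case of outcome 0 is symmetric.

Let $v,w$ be below an event $g$ of rank at most $j$. We construct a list $L^*$ that gives the correct outcome whenever $g$ is active and the context is not $(j-1)$-bad.

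If $g$ has rank less than $j$, take the $P_x$-rules for the BEs $x$ below $g$, followed by ``answer 0''. This is correct by ($*$).

Otherwise, the events of rank $j$ below $g$ form a chain $g=g_1,\dots,g_\ell$ in which $g_{i+1}$ is an input of $g_i$. All other inputs of these gates have rank less than $j$; call them \emph{side inputs}. The list $L^*$ consists of blocks $1,\dots,\ell$. For each BE $x$ below a side input of $g_i$, block $i$ contains the $P_x$-rule if $g_i$ is an OR, and the $N_x$-rule if $g_i$ is an AND. The list ends with ``answer 0'' if $g_\ell$ is an OR, and with ``answer 1'' otherwise. Its rules are distinct because $T$ is tree-shaped.

Let the outcome be $b$, and suppose that evaluation reaches block $i$ with $g_i$ active. This is the case for $i=1$.
\begin{itemize}
\item If $g_i$ is $b$-conjunctive, all its inputs are active. By ($*$), no rule of block $i$ applies. Either we reach block $i+1$ with $g_{i+1}$ active, or $i=\ell$ and the final rule answers $b$.
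\item Otherwise, all rules of block $i$ answer $b$. If none applies, then by ($*$) no side input is active. So $i<\ell$, and we reach block $i+1$ with $g_{i+1}$ active.
\end{itemize}
Thus $L^*$ answers $b$, as required.

If a report names $v$ or $w$, then $g$ is active. So $\mathrm{err}_{v,w}(L^*)\le\beta_{j-1}$ by (I1) for $j-1$, and $L^*$ errs on at most $2\beta_{j-1}m$ reports of the initial sample $S$.

As long as the list $L$ under construction has no final rule, some rule of $L^*$ is missing from $L$. Consider the first such rule. All earlier rules of $L^*$ are in $L$, so none of them applies to a report still in $S$. Hence this rule agrees with $L^*$ on every remaining report to which it applies, and it meets the tolerance. The loop therefore continues until it appends a final rule, and $(v,w)\in G_j$. This proves (I2).

\para{Conclusion.}
Applying (I2) to $\R$ gives $G_\sigma=B^2$. Consider a context that is not $\sigma$-bad. If it is a failure, it has a cause $v$, and $L^\sigma_{v,w}=1$ for all $w$. If it is a non-failure, it has a cause $w$, and $L^\sigma_{v,w}=0$ for all $v$. In both cases the output is correct, so its error is at most $\beta_\sigma=\varepsilon$.

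A $P_x$-rule followed by a list $L'$ computes $P_x\vee L'$, and an $N_x$-rule followed by $L'$ computes $N_x\wedge L'$. So the output is a monotone circuit with $\mathcal O(\sigma n^3)$ gates. The running time is $m$ times a polynomial in $n$ and $\sigma$, which gives the stated bound. \qed

\subsection{Proof of Theorem \ref{thm:mcs}}

In a tree-shaped FT, every MCS meets every MPS in exactly one BE \cite{Gur77,KLNSW93}. This follows by induction: at an OR-gate, an MCS is an MCS of one input, and an MPS is a disjoint union of one MPS per input. The case of an AND-gate is dual.

Let $\mathcal H\subseteq\mathbb Q^B$ be the affine hull of the stored indicator vectors, initially empty. Every $\vec y\in\mathcal H$ satisfies $\sum_{v\in P}y_v=1$ for every MPS $P$. The learner predicts 1 iff some $\vec y\in\mathcal H$ vanishes on all working BEs. This is decided by Gaussian elimination.

In a non-failure the working BEs contain an MPS, so no such $\vec y$ exists and the prediction is correct. At a mistake, the indicator vector of the reported MCS vanishes on all working BEs, so it lies outside $\mathcal H$. The learner stores it. The stored vectors are thus affinely independent, and they lie in a hyperplane of $\mathbb Q^B$. So there are at most $n$ of them. \qed

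\subsection{Proof of Theorem \ref{thm:hard}}

Let $\varphi$ be the unknown formula, with $d$ variables and a known size bound $\ell$. Push negations to the variables and treat the $2d$ literals as variables $x_1,\dots,x_{2d}$. We may then assume that $\varphi$ is monotone and has no constants, and that every example $\vec x$ contains both a 0 and a 1.

In each reduction we give an FT whose set of BEs depends only on $d$ and $\ell$, and a context $\vec u(\vec x)$ that does not depend on $\varphi$. The bit to be predicted is $\varphi(\vec x)$, and the report can be computed from $\vec x$ and $\varphi(\vec x)$. Labelled examples can then be turned into reports, and a hypothesis for the FT into one for $\varphi$ with the same error.

BEs named $p$, with any subscript, are failed in every $\vec u(\vec x)$, and BEs named $q$ are working. By Lemma~\ref{lem:causes}, a set is the set of causes under all three definitions if it contains all active BEs and each of its members is decisive in the sense of Section~\ref{app:causes}. For a non-failure, a working BE $v$ is decisive if, after letting some other BEs fail, the outcome is still 0 but becomes 1 when $v$ fails too.

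\para{Item 1.}
By negation, learning DNF formulas is equivalent to learning formulas in conjunctive normal form (CNF). Let $\varphi$ be a CNF formula with exactly $\ell$ clauses, repeating clauses if necessary. Take BEs $y_{i,j}$ of value $x_j$, for $i\le\ell$ and $j\le2d$, and a BE $p$. For each clause $i$, form the OR of those $y_{i,j}$ for which $x_j$ occurs in the clause. Form one more OR-gate from $p$ and all unused $y_{i,j}$. Let $T_1$ be the AND of these gates.

The FT $T_1$ is tree-shaped and has outcome $\varphi(\vec x)$. In a failure all gates have value 1, so the causes are exactly the failed BEs.

\para{Item 2.}
Let $\varphi$ be a DNF formula. Take the FT in DNF for the function
\[
\Big(\varphi\wedge\bigvee_{j=1}^{2d}(x_j\wedge p_j)\Big)\vee\bigvee_{j=1}^{2d}(q_j\wedge x_j)\vee\bigvee_{j=1}^{2d}(q_j\wedge q_0).
\]
It has polynomially many MCSs, every BE occurs in one of them, and its outcome is $\varphi(\vec x)$.

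In a failure, the causes are the BEs $x_j$ and $p_j$ with $x_j=1$. Both are decisive, as one sees by repairing all $p_i$ with $i\neq j$. No other BE is active, since every MCS that contains $p_j$ contains $x_j$.

In a non-failure, the causes are all working BEs. If $x_j=0$, letting $q_j$ fail shows that $x_j$ and $q_0$ are decisive, and such a $j$ exists. Letting $q_0$ fail shows that each $q_j$ with $j\ge1$ is decisive.

\para{A mask.}
Let $T$ be an FT whose BEs lie in a set $Y$. Add new BEs $p_0,q_0$ and $p_y,q_y$ for $y\in Y$, and put
\[
F=q_0\vee\bigvee_{y\in Y}(y\wedge p_y),\qquad G=p_0\wedge\bigwedge_{y\in Y}(y\vee q_y).
\]
Suppose that $Y$ contains both a failed and a working BE. Then $F=1$ and $G=0$, so $(T\wedge F)\vee G$ and $T\vee G$ have the same outcome as $T$.
\begin{enumerate}
\item[(M1)] In a failure of $(T\wedge F)\vee G$, the causes are the BEs $y$ and $p_y$ with $y\in Y$ failed. Repairing all $p_z$ with $z\in Y\setminus\{y\}$ shows that both are decisive. The other failed BEs feed only gates of value 0, so they are not active.
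\item[(M2)] In a non-failure of $(T\wedge F)\vee G$ or of $T\vee G$, the causes are the BEs $y$ and $q_y$ with $y\in Y$ working. Letting all $q_z$ with $z\in Y\setminus\{y\}$ fail shows that both are decisive. The other working BEs feed only gates of value 1, so they are not active.
\end{enumerate}

\para{Item 3.}
Take $T_1\vee G$, where $Y$ is the set of BEs of $T_1$. Non-failures are covered by (M2). In a failure, every failed BE of $T_1$ is decisive in $T_1$. It stays decisive in $T_1\vee G$, because $G$ remains 0 under repairs. The only other failed BE is $p_0$, which is not active.

\para{Item 4.}
Take the tree-shaped FT $T_1\vee p_0$, whose outcome is always 1. If $\varphi(\vec x)=1$, all failed BEs are causes. Otherwise $p_0$ is the only cause. So $p$ is a cause iff $\varphi(\vec x)=1$.

\para{Items 5 and 6.}
Let $\varphi$ be a formula with at most $\ell$ leaves, and let $Y$ consist of BEs $y_{i,j}$ of value $x_j$, for $i\le\ell$ and $j\le2d$. If the $i$-th leaf of $\varphi$ reads $x_j$, replace it by $y_{i,j}$. This gives a tree-shaped FT $T_2$.

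For item 5, take $(T_2\wedge F)\vee G$ and apply (M1) and (M2). For item 6, let $U$ be the OR of $p$ and all unused $y_{i,j}$, and take the tree-shaped FT $(T_2\wedge U)\vee q$. The adversary names $p$ in every failure and $q$ in every non-failure. In both cases the named BE is active, and hence a cause.

\para{Item 7.}
By distributivity, a DNF formula with $r$ terms is equivalent to a CNF formula whose clauses $c_1,c_2,\dots$ have at most $r$ variables each. Let $Y=\{x_1,\dots,x_{2d}\}$. Let $Q$ be a single AND-gate with inputs $F,c_1,c_2,\dots$, and take $Q\vee G$. This FT has $6d+2$ BEs and height 3. It has the same function as the mask $(T\wedge F)\vee G$ of the CNF formula, and the arguments for (M1) and (M2) apply unchanged.

By Section~\ref{app:width}, it suffices to check the width at conjunctive gates. Let a $b$-sound set $C$ $b$-force a $b$-conjunctive gate.
\begin{itemize}
\item Each of $F$, $G$, $y\wedge p_y$ and $y\vee q_y$ has an unshared BE as an input. That BE lies in $C$ and is an anchor by (A1).
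\item If $C$ $1$-forces $Q$, it $1$-forces $F$, so it contains $q_0$ or some $p_y$. This BE is an anchor of $Q$ by (A1).
\item If $C$ $0$-forces a clause, it contains the at most $r$ inputs of the clause, and these form an anchor.
\item Any element of $C$ is an anchor of $\R$.
\end{itemize}
So the width is at most $r$. \qed

\subsection{Proof of Theorem \ref{thm:np}}

The problem is in NP: guess a tree without one-input gates, and compute its active BEs in each context.

For hardness we reduce from set splitting \cite[Problem SP4]{GJ79}. An instance is a nonempty family $\mathcal E$ of nonempty subsets of a set $Y$. The question is whether $Y$ can be partitioned into $Y_1$ and $Y_2$ so that every $e\in\mathcal E$ meets both parts. Let $B=Y\cup\{p\}$, and list the following failures:
\begin{itemize}
\item for each $y\in Y$, the failed BEs are $p$ and $y$, and the only cause is $p$;
\item for each $e\in\mathcal E$, the failed BEs are those in $e\cup\{p\}$, and all of them are causes.
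\end{itemize}
If $Y_1,Y_2$ is a valid partition, the FT $p\vee\big((\bigvee Y_1)\wedge(\bigvee Y_2)\big)$ reproduces the list.

Conversely, suppose that a tree-shaped FT reproduces the list. We may assume that it has no one-input gates. By Lemma~\ref{lem:causes}, the entries of the first kind show that $\{p\}$ is an MCS and that no $\{y\}$ is. The entries of the second kind then show that every $e\in\mathcal E$ contains an MCS with at least two elements.

Consider the AND-gates that have no other AND-gate above them. Their subtrees are disjoint. Choose one input of each, let $Y_1$ consist of the elements of $Y$ below the chosen inputs, and let $Y_2=Y\setminus Y_1$. An MCS with at least two elements is an MCS of one of these AND-gates, so it contains a BE below each input of that gate. Hence every $e\in\mathcal E$ meets both $Y_1$ and $Y_2$. \qed

\end{document}
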